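\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\C{\mathcal C}
\def\D{\mathcal D}
\def\A{\mathcal A}
\def\L{\mathcal L}
\def\F{\mathfrak F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}

\title{The optimal error term in the large deviations of Markovian networks
under proportional fair allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a bandwidth-sharing network with Poisson arrivals, exponential flow sizes, and a load
interior to a convex capacity set. We compare its stationary measure under proportional fairness
with the explicit stationary measure of Massouli\'e's reversible modification. We prove that the
logarithm of their ratio at a state $x$ is $O(\sqrt{|x|})$ in absolute value, uniformly on the
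orthant. This sharpens the upper bound $O(n^{1/2+\epsilon})$ along rays $nx$ stated by Jonckheere
and L\'opez. We then show that the square root is optimal over convex capacity sets. This is so
already for three classes and a ray interior to the orthant, where a bound $O(1)$ had been claimed.
If the allocation is continuous up to the faces of the orthant, the error is $O(\log|x|)$, which is
again optimal.
\end{abstract}

\section{Introduction}

In the flow-level model of a data network \cite{MR}, $N$ classes of flows share a limited amount of
bandwidth. Flows of class $i$ arrive as a Poisson process of rate $\lambda_i>0$ and have exponential
sizes of mean $1/\mu_i$, so that their load is $\rho_i=\lambda_i/\mu_i$. If class $i$ receives the
bandwidth $\phi_i(x)$ in state $x\in\Z_+^N$, the numbers of flows form a Markov process $X$ with rates
$$q(x,x+e_i)=\lambda_i,\qquad q(x,x-e_i)=\mu_i\phi_i(x).$$
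The vector $\phi(x)$ lies in a \emph{capacity set} $\C\subset\R_+^N$. By this we mean a compact convex
set that contains $\eta'$ whenever $0\le\eta'\le\eta\in\C$. We assume throughout that the load is
interior to $\C$, and we fix $\delta>0$ such that
\begin{equation}\label{load}
(1+\delta)\rho\in\C\subset[0,1/\delta]^N .
\end{equation}

The proportional fair allocation (PF) takes for $\phi(x)$ the maximizer in
$$P(x)=\max_{\eta\in\C}\sum_{i:\,x_i>0}x_i\log\eta_i,\qquad x\in\R_+^N,$$
with $\phi_i(x)=0$ when $x_i=0$. Its stationary measure $\pi^{PF}$ is explicit only for special
networks. Massouli\'e \cite{M} introduced the modified allocation (mPF), which gives class $i$ the
bandwidth $e^{P(x)-P(x-e_i)}$. It is reversible, with stationary measure
$$\pi^{mPF}(x)=\frac{e^{-R(x)}}{\sum_z e^{-R(z)}},\qquad R(x)=P(x)-\sum_i x_i\log\rho_i .$$
He showed that $R$ is also the large deviations rate function of balanced fairness \cite{BP}, and he
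conjectured the same for PF.

Jonckheere and L\'opez took up this conjecture. Their main theorem \cite[Theorem 1]{JL}, which we
quote from the arXiv version, states that for $x\in\Z_+^N$ and $\epsilon>0$,
\begin{equation}\label{JL}
\frac1n\log\frac{\pi^{PF}(nx)}{\pi^{mPF}(nx)}\le O(n^{-1/2+\epsilon}),
\end{equation}
and that the right-hand side can be replaced by $O(n^{-1})$ if all the $x_i$ are positive. Other work
on $\pi^{PF}$ gives exponential tail bounds \cite{STZ} and heavy-traffic results
\cite{KKLW,WMSY,VZZ}. The function $R$ also governs a related product-form network \cite{W}. We know
of no improvement of \eqref{JL}.

We determine the exact order of the error over convex capacity sets. Write $|x|=\sum_i|x_i|$.

\begin{theorem}\label{T1}
Under \eqref{load}, there is a constant $K$ depending only on $\lambda,\mu,\delta$ such that
$$\Big|\log\frac{\pi^{PF}(x)}{\pi^{mPF}(x)}\Big|\le K\sqrt{1+|x|}\qquad\text{for all }x\in\Z_+^N .$$
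\end{theorem}

Thus \eqref{JL} holds with $\epsilon=0$ and in absolute value. It holds uniformly in the direction,
however close to a face, and uniformly in the capacity set. This rate cannot be improved.

\begin{theorem}\label{T2}
Let $N=3$ and $x=(2,1,1)$. There exist $\lambda,\mu,\delta$ and $c>0$ with the following properties.
\begin{enumerate}[(a)]
\item For each large $n$, there is a capacity set satisfying \eqref{load} for which
$$\log\frac{\pi^{PF}(nx)}{\pi^{mPF}(nx)}\ge c\sqrt n .$$
This set depends on $n$ and may be taken to be a polytope.
\item For each positive sequence $\epsilon_n\to0$, there is a single capacity set satisfying
\eqref{load} for which
$$\log\frac{\pi^{PF}(nx)}{\pi^{mPF}(nx)}\ge\epsilon_n\sqrt n\qquad\text{for infinitely many }n.$$
\end{enumerate}
\end{theorem}

In particular, the bound $O(n^{-1})$ of \cite{JL} fails for general convex capacity sets. The argument
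given there conditions on the last entrance into $\{z\ge nx\}$ and then estimates the conditional
expectations as if they were unconditional. This leaves out the likelihood ratio accumulated before
that entrance. Our proofs do not use \eqref{JL}.

The networks of Theorem \ref{T2} have a class that keeps a sizeable bandwidth while holding very few
flows. When this does not happen, the error is much smaller.

\begin{theorem}\label{T3}
Assume \eqref{load}, and that $\phi$ is continuous on $\R_+^N\setminus\{0\}$. Then there is a constant
$K$, depending on the network, such that
$$\Big|\log\frac{\pi^{PF}(x)}{\pi^{mPF}(x)}\Big|\le K\log(2+|x|)\qquad\text{for all }x\in\Z_+^N .$$
The logarithmic order is attained by a single link with $N\ge2$ classes.
\end{theorem}

Theorem \ref{T1} rests on two families of test functions for which the generator satisfies an
inequality at every state, the faces included. Mixtures of exponentials over $\C$ give the upper
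bound, and shifted Poisson kernels give the lower bound. They play the role of the quadratic penalties
behind the $\sqrt\varepsilon$ estimate for vanishing viscosity \cite{CL}. In that theory too, extra
structure gives a logarithmic error \cite{CD}. Theorem \ref{T2} uses a geometric phase, of the kind
known for slowly driven Markov chains \cite{SN}. Two large classes drive the service rates of a small
one around a loop, and each turn multiplies the ratio $\pi^{PF}/\pi^{mPF}$ by a constant. Convexity of
$\C$ leaves room for a number of turns of order $\sqrt n$.

Section \ref{S2} collects the properties of PF that we need. Theorems \ref{T1}, \ref{T2} and \ref{T3}
are proved in Sections \ref{S3}, \ref{S4} and \ref{S5} respectively.

\section{Properties of the proportional fair allocation}\label{S2}

\paragraph{Notations}
Products, quotients and functions of vectors are taken coordinatewise, and $\|\cdot\|$ is the
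Euclidean norm. The generator of $X$ under PF is $\L$, and $\pi=\pi^{PF}$. Unless stated otherwise, $K$
and $c$ are positive constants that depend only on $\lambda,\mu,\delta$ and may change from line to
line. For a vector $\eta$ with positive coordinates, put
$$\theta(\eta)=\log(\eta/\rho),\qquad
I(\eta)=\sum_i\lambda_i\big(e^{\theta_i}-1-\theta_i\big)\ge0 .$$
By \eqref{load}, $c|x|\le R(x)\le K|x|$. Hence $1\le\sum_ze^{-R(z)}\le K$, and it suffices to estimate
the logarithm of
$$h(x)=\pi(x)e^{R(x)} .$$

\subsection{The potential}

Since $u-1\ge\log u$, every positive $\eta\in\C$ satisfies
\begin{equation}\label{opt}
\sum_ix_i\Big(\frac{\phi_i(x)}{\eta_i}-1\Big)\ \ge\ R(x)-\langle x,\theta(\eta)\rangle\ \ge\ 0 .
\end{equation}
The first-order condition for $\phi(x)$ is that $\sum_{i:x_i>0}x_i\eta_i/\phi_i(x)\le|x|$ for all
$\eta\in\C$. In particular $\phi_i(x)\ge\rho_ix_i/|x|$. For $x_i\ge1$, we measure the gap between PF
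and mPF by
$$\omega_i(x)=\log\phi_i(x)-P(x)+P(x-e_i).$$
In the next lemma, the identity $\nabla P=\log\phi$ and part (iii) are due to Massouli\'e \cite{M}.

\begin{lemma}\label{pot}
\begin{enumerate}[(i)]
\item For $x\in\R_+^N$ and $d>0$, there is a positive $\eta\in\C$ such that
$$\langle x,\theta(\eta)\rangle\ge R(x)-2d,\qquad|\theta(\eta)|+I(\eta)\le K\log(2+|x|/d).$$
Consequently $R(x)-R(x')\le Kd\log(2+|x|/d)$ if $x'\in\R_+^N$ and $|x-x'|\le d$.
\item On the open orthant, $\nabla P=\log\phi$ is locally Lipschitz, and
$|\partial_j\log\phi_i(x)|\le(x_ix_j)^{-1/2}$ almost everywhere.
\item If $x_i\ge1$, then $0\le\omega_i(x)\le1/x_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\eta=(1-\varepsilon)\phi(x)+\varepsilon\rho$ with $\varepsilon=d/(2d+|x|)$. For the
consequence, use $R(x')\ge\langle x',\theta(\eta)\rangle$.

(ii) The function $P$ is convex, with subgradient $\log\phi$. For $x>0$,
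$$P(x)=\min_{p>0}\Big\{\sum_ix_i\log(x_i/p_i)-|x|+\max_{\eta\in\C}\langle p,\eta\rangle\Big\}.$$
Indeed $x_i\log\eta_i\le x_i\log(x_i/p_i)-x_i+p_i\eta_i$, and the value $P(x)$ is attained at
$p=x/\phi(x)$. Thus $P(x)-\sum_ix_i\log x_i$ is concave. The distributional Hessian of $P$ therefore
lies between $0$ and $\operatorname{diag}(1/x_i)$, which gives (ii).

(iii) The same argument applies within each face, and $P$ is continuous by (i). Hence
$0\le\omega_i(x)\le\int_{x_i-1}^{x_i}\log(x_i/u)\,du\le1/x_i$.
\end{proof}

\subsection{Stability}

We use the Lyapunov function $V(x)=(\sum_ix_i^2/\lambda_i)^{1/2}$, as in \cite{JL}. By \eqref{opt}
with $\eta=(1+\delta)\rho$,
\begin{equation}\label{drift}
\langle\lambda-\mu\phi(x),\nabla V(x)\rangle\le-\delta|x|/V(x)\le-c\qquad(x\ne0).
\end{equation}
The jumps of $V$ are bounded and its Hessian is $O(1/|x|)$. So, for a small $\varepsilon$, we have
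$\L e^{\varepsilon V}\le-ce^{\varepsilon V}$ outside a set $\{|x|\le K\}$. From any state in this set,
the origin is reached within unit time with probability at least $c$. The process is therefore positive
recurrent, and the time $\tau$ of first return to $0$ satisfies
\begin{equation}\label{ret}
\Pr_0(\tau>t)\le Ke^{-ct},\qquad
\pi(x)=\pi(0)|\lambda|\int_0^\infty\Pr_0(X_t=x,\ \tau>t)\,dt .
\end{equation}
Summing over $x$ gives $\pi(0)\ge c$. The balance equations and the bound
$\phi_i(z)\ge\rho_iz_i/|z|$ give, for neighbouring states $z$ and $z'$,
\begin{equation}\label{nb}
\pi(z)\le K(1+|z|)\,\pi(z').
\end{equation}

\subsection{Time reversal}

Let $A_t$ start from $0$, increase by $\omega_i(z)$ at each jump of $X$ from $z-e_i$ to $z$, and
decrease by $\omega_i(z)$ at each jump from $z$ to $z-e_i$.

\begin{lemma}\label{rev}
If $S$ is a deterministic time or the hitting time of a nonempty set, then
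$h(x)=\E_x[e^{A_S}h(X_S)]$.
\end{lemma}

\begin{proof}
The time reversal of the stationary process \cite{K} is recurrent and has the same total jump rates as
$X$. Its rate from $z$ to $z'$ is
$$\frac{\pi(z')q(z',z)}{\pi(z)}=q(z,z')\,e^{\Delta A}\,\frac{h(z')}{h(z)},$$
where $\Delta A$ is the increment of $A$ for that jump. Its law up to time $S$ therefore has density
$e^{A_S}h(X_S)/h(x)$ with respect to $\Pr_x$.
\end{proof}

\subsection{Examples}

\begin{example}\label{link}
For a single link, $\C=\{\eta\ge0:|\eta|\le1\}$ and $\phi(x)=x/|x|$. Here
$\pi(x)=(1-|\rho|)\,|x|!\prod_i\rho_i^{x_i}/x_i!$. By Stirling's formula, $h(nx)$ is of order
$n^{-(N-1)/2}$ when $x>0$.
\end{example}

\begin{example}
If the maximizer defining $P(x)$ is unique for every $x\ne0$, then $\phi$ is continuous on
$\R_+^N\setminus\{0\}$, because limits of maximizers are maximizers. Theorem \ref{T3} thus covers the
sets $\{\eta\ge0:\sum_i\eta_i^p\le1\}$ with $1\le p<\infty$. It also covers the polytopes in which
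every capacity constraint involves every class.
\end{example}

\section{The square-root estimate for general capacity sets}\label{S3}

\subsection{The upper bound}

Let $\nu$ be the uniform probability measure on $\C$. For $m\ge1$ and $z\in\Z_+^N$, set
$$f_m(z)=\int e^{\langle z,\theta(\eta)\rangle-mI(\eta)}\,\nu(d\eta),\qquad
G_m(z)=\frac{R(z)-\log f_m(z)}m .$$
Let $D(\eta)=R(z)-\langle z,\theta(\eta)\rangle\ge0$. Then $p=e^{mG_m(z)-D-mI}$ is a probability
density with respect to $\nu$. We write $D_m(z)=\int Dp\,d\nu$.

\begin{lemma}\label{mix}
With $\ell=\log(2+m+|z|)$,
\begin{align}
\L f_m(z)/f_m(z)&\le(N-D_m(z))/m,\label{m1}\\
0\le-m^2\,\partial_mG_m(z)&\le D_m(z)+K\ell,\label{m2}\\
G_m(z)&\le K\log(2+|z|/m)+K\ell/m.\label{m3}
\end{align}
\end{lemma}

\begin{proof}
Since $\partial_iI=\mu_i-\lambda_i/\eta_i$, we have at every state $z$
$$\L e^{\langle\cdot,\theta(\eta)\rangle}(z)
=e^{\langle z,\theta(\eta)\rangle}\,\langle\nabla I(\eta),\eta-\phi(z)\rangle .$$
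The vector field $\eta\mapsto e^{\langle z,\theta\rangle-mI}(\phi(z)-\eta)$ is a smooth field
multiplied by $\prod_i\eta_i^{z_i+m\lambda_i}$. So it is continuous on $\C$ and has integrable
derivatives. Its outward flux is nonpositive, because $\C$ is convex and contains $\phi(z)$. Its
divergence is
$$e^{\langle z,\theta\rangle-mI}\Big[\sum_iz_i\Big(\frac{\phi_i(z)}{\eta_i}-1\Big)
+m\langle\nabla I,\eta-\phi(z)\rangle-N\Big].$$
The divergence theorem and \eqref{opt} give \eqref{m1}.

Up to an additive constant,
$\log p(\eta)=\sum_i(z_i+m\lambda_i)\log\eta_i-m\langle\mu,\eta\rangle$. Let $\eta^*$ maximize $p$,
and let $\varepsilon=e^{-\ell}$. Then $p\ge c\,p(\eta^*)$ on the set
$(1-\varepsilon)\eta^*+\varepsilon\C$, which has $\nu$-measure $\varepsilon^N$. Hence
$\log p\le K\ell$ on $\C$. Evaluating this at the point given by Lemma \ref{pot}(i) with $d=m$ yields
\eqref{m3}. Finally $\partial_m(mG_m)=\int Ip\,d\nu$, so that
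$$-m^2\partial_mG_m=D_m+\int p\log p\,d\nu .$$
The last integral lies in $[0,K\ell]$, which proves \eqref{m2}.
\end{proof}

Near a face, using a single value of $m$ would lose a factor $\sqrt{\log|x|}$ through \eqref{m3}. We
therefore combine several values that change with time.

\begin{proof}[Proof of Theorem \ref{T1}, upper bound]
Let $n=|x|\ge1$, let $J\ge\sqrt n$ be an integer, and put $T=J(J+1)$. Divide $[0,T]$ into successive
stages $k=J,J-1,\dots,1$, where stage $k$ has length $2k$. Define continuous functions
$m_1,\dots,m_J$, all equal to $J$ at time $0$, as follows. During stage $k$, the functions
$m_{k+1},\dots,m_J$ increase at unit speed, and the common value of $m_1,\dots,m_k$ is determined by
$$\sum_{j=1}^J1/m_j(t)=1 .$$
This common value is nonincreasing and is at least $k$. So $m_j\ge j$ when it starts to increase, and
$m_j(T)\ge j+j(j-1)=j^2$. All the $m_j$ stay in $[1,2T]$. Put
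$$U_t=\sum_j\frac{\log f_{m_j(t)}}{m_j(t)}=R-\sum_jG_{m_j(t)} .$$

Choose $K_0$ so that the probability of more than $K_0T$ arrivals in $[0,T]$ is at most $e^{-T}$. The
weighted arithmetic--geometric mean inequality and \eqref{m1} give
$$e^{-U_t}\L e^{U_t}\le\sum_j(N-D_{m_j})/m_j^2 .$$
During stage $k$ and for $|z|\le K_0T$, \eqref{m2} gives
$\partial_tU_t\le\sum_{j>k}(D_{m_j}+K\log T)/m_j^2$. Therefore
$$e^{-U_t}(\partial_t+\L)e^{U_t}\le\frac Nk+K\log T\sum_{j>k}\frac1{m_j^2}.$$
The integral of the right-hand side over $[0,T]$ is at most $2NJ+K\log T\sum_{j\le J}1/j\le KJ$.

We have $U_t(0)\le0$ for all $t$. Since $G_m$ is nonincreasing in $m$, \eqref{m3} gives
$$R(x)-U_T(x)\le\sum_{j\le J}G_{j^2}(x)\le K\sum_{j\le J}\log(3J^2/j^2)+K\log T\le KJ .$$
Fix $t\le T$ and apply Dynkin's formula to $\exp U_{T-t+s}(X_s)$, $0\le s\le t$, stopped when $|X|$
exceeds $K_0T$. This yields
$$\Pr_0(X_t=x)\le e^{-R(x)+KJ}+e^{-T}.$$
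By \eqref{ret}, $\pi(x)\le KTe^{-R(x)+KJ}+Ke^{-cT}$. Taking $J$ of order $\sqrt n$ with $cT\ge R(x)$,
we obtain $\log h(x)\le K\sqrt n$. The case $x=0$ is immediate.
\end{proof}

\subsection{The lower bound}

By \eqref{nb} and $\pi(0)\ge c$, we may assume that $n=|x|$ is large. We first construct a regularized
fluid path from a point near $x$ to the origin. It is a variant of the Yosida approximation of a
gradient flow \cite{B}, with the time-dependent parameter
$$M(s)=\sqrt{s+M_0^2},\qquad M_0\ge1 .$$
Given a path $\eta(s)$, we write $\theta=\theta(\eta(s))$, $I=I(\eta(s))$ and
$$\alpha=\mu\eta,\qquad v=\alpha-\lambda,\qquad H=\sum_i(\alpha_i\theta_i-v_i).$$
Dots denote derivatives in $s$. For $\eta\in\C$ we have
$$0\le H\le K,\qquad I+H=\langle v,\theta\rangle,\qquad
\dot I=\langle v,\dot\theta\rangle,\qquad\dot H=\langle\dot\alpha,\theta\rangle .$$

\begin{lemma}\label{path}
There exist $T\le Kn$ and Lipschitz paths $y(s)\in\R_+^N$ and $\eta(s)\in\C\cap(0,\infty)^N$,
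$0\le s\le T$, such that:
\begin{enumerate}[(i)]
\item $\langle y/\eta,\eta'-\eta\rangle\le0$ for all $\eta'\in\C$, and $R(y)=\langle y,\theta\rangle$;
\item $|y(0)-x|\le K$, $\min_i\eta_i(0)\ge c/n$, and $y(T)=0$;
\item $\dot y=-v-M\dot\alpha$ and $\frac d{ds}R(y)=\langle\theta,\dot y\rangle$ almost everywhere;
\item $M|\dot\theta|^2\le-K\dot I$ and $M|\dot\theta|\le K_1$ almost everywhere;
\item $\int_0^T(-M\dot I)\,ds\le K\sqrt n$.
\end{enumerate}
The constant $K_1$ does not depend on $M_0$. The other constants may.
\end{lemma}

\begin{proof}
For $b\in(0,\infty)^N$, let $\eta$ maximize $\sum_i(b_i\log\eta_i-M\mu_i\eta_i)$ on $\C$, and put
$y=b-M\alpha$. The inequality in (i) is the first-order condition. Taking $\eta'=\eta-\eta_ie_i$ in it
gives $y\ge0$, and concavity of the logarithm then gives $R(y)=\langle y,\theta\rangle$. Taking
$\eta'=\rho_ie_i$ gives $\eta_i\ge cb_i/(|b|+M)$. By this bound and strong concavity, $\eta$ is locally
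Lipschitz in $(b,M)$.

Now solve
$$\dot b=-v+\dot M\alpha,\qquad b(0)=x+M_0\lambda .$$
As $y\ge0$, we have $\dot b_i\ge\lambda_i-b_i/M$. As $\dot M\le1/2$, the inequality
$b\ge\lambda M/2$ persists, and the solution exists for all times. The first two claims in (ii) and the
formula for $\dot y$ follow.

The inequality in (i), applied with $\eta'=\eta(s')$ for $s'$ near $s$, shows that
$\langle y,\dot\theta\rangle=0$. This completes (iii). Adding the same inequality with $s$ and $s'$
exchanged shows that
$$0\le\Big\langle\frac d{ds}\frac y\eta,\dot\eta\Big\rangle
=\sum_i\big(\dot y_i\dot\theta_i-y_i\dot\theta_i^2\big)=-\dot I-\sum_ib_i\dot\theta_i^2 .$$
Since $b\ge\lambda M/2$ and $|\dot I|\le|v|\,|\dot\theta|$, this proves (iv). In particular $I$ is
nonincreasing.

By (iii), $\frac d{ds}(R(y)+MH)=-I-(1-\dot M)H\le-I$. Hence
\begin{equation}\label{diss}
sI(\eta(s))\le R(y(0))-R(y(s))+K .
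\end{equation}
If $y(s)\neq0$, then (i) with $\eta'=(1+\delta)\rho$ shows that $\eta_i\ge(1+\delta)\rho_i$ for some
$i$, so that $I\ge c$. By \eqref{diss}, $y$ must therefore vanish at some time $T\le Kn$.

Finally, $|y(s)-y(0)|\le K(1+s)$, because $y=b-M\alpha$. Lemma \ref{pot}(i) and \eqref{diss} give
$I(\eta(s))\le K\log(2+n/s)$ for $s\ge1$. The same bound holds for $s\le1$, because
$I(\eta(0))\le K\log n$. Integrating by parts,
$$\int_0^T(-M\dot I)\,ds\le M_0I(\eta(0))+K\int_0^{Kn}\frac{\log(2+n/s)}{\sqrt s}\,ds
\le K\sqrt n .\qedhere$$
\end{proof}

We now carry a Poisson kernel along this path. Put $m=M/(6K_1+6)$ and $a=m\alpha$. For $z\in\Z_+^N$,
let $k=z-y+a$ and
$$F_s(z)=\prod_i\frac{e^{-a_i}a_i^{k_i}}{\Gamma(k_i+1)}\,1_{\{k_i>-1\}} .$$

\begin{lemma}\label{kernel}
If $M_0$ is a large enough constant, then $\sum_z\pi(z)F_0(z)\ge e^{-R(y(0))-K\sqrt n}$.
\end{lemma}

\begin{proof}
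Suppose that $F_s(z)>0$, and define $u_i>0$ by $k_i+1=m\lambda_iu_i$. We have
$$\frac{F_s(z+e_i)}{F_s(z)}=\frac{a_i}{k_i+1},\qquad
\frac{F_s(z-e_i)}{F_s(z)}=\frac{k_i^+}{a_i}\ge1+\frac{z_i-y_i}{a_i}.$$
By \eqref{opt} and Lemma \ref{path}(i), $\sum_i(z_i-y_i)\phi_i(z)/\eta_i\ge\sum_i(z_i-y_i)$. Hence
$$\frac{\L F_s}{F_s}\ge\sum_i\Big(\frac{\alpha_i}{u_i}-\lambda_i+\lambda_iu_i-\alpha_i-\frac1m\Big).$$

Set $d_i=m\dot\theta_i+\dot m$ and $w_i=M\dot\alpha_i+\dot a_i=\alpha_i(M\dot\theta_i+d_i)$. Then
$$\dot a_i/a_i=d_i/m,\qquad\dot k=v+w,\qquad|d_i|\le1/6,\qquad|w_i|\le(K_1+1)\alpha_i .$$
We have
$$\partial_s\log F_s=\sum_i\Big[(k_i-a_i)\frac{\dot a_i}{a_i}
+\dot k_i\Big(\log a_i-\frac{\Gamma'}{\Gamma}(k_i+1)\Big)\Big],$$
and $0\le\log t-\Gamma'(t)/\Gamma(t)\le1/t$ for $t>0$. It follows that
\begin{equation}\label{ker}
\frac{(\partial_s-\L)F_s}{F_s}\le\langle v+w,\theta\rangle-\langle d,v\rangle+\frac{2N}m+\sum_iE_i,
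\end{equation}
where, with $\Lambda(u)=u-1-\log u$,
\begin{align*}
E_i&=d_i\lambda_i(u_i-1)-w_i\log u_i+\frac{\alpha_i+|w_i|}{m\lambda_iu_i}-S_i,\\
S_i&=\lambda_i\Lambda(u_i)+\alpha_i\Lambda(1/u_i).
\end{align*}
We compare each of the first three terms of $E_i$ with $S_i/3$.
\begin{itemize}
\item The first is at most $S_i/3+Kd_i^2$, because
$\sup_u\{t(u-1)-\Lambda(u)\}=-t-\log(1-t)\le t^2$ for $|t|\le1/2$.
\item The second is at most $S_i/3+Kw_i^2/\alpha_i$, because
$S_i\ge c\alpha_i(u_i+1/u_i-2)\ge c\alpha_i\log^2u_i$.
\item The third is at most $S_i/3+K/m$ if $M_0$ is large, because $1/u\le2\Lambda(1/u)+2$.
\end{itemize}
So $\sum_iE_i\le K(M^2|\dot\theta|^2+1/M)\le K(1/M-M\dot I)$. By Lemma \ref{path}(iii),
$$\langle v+w,\theta\rangle-\langle d,v\rangle=\frac d{ds}\big(mH-R(y)\big)-m\dot I .$$
Thus \eqref{ker} gives $\partial_sF_s\le\L F_s+\gamma(s)F_s$, where
$$\gamma=\frac d{ds}\big(mH-R(y)\big)+K\Big(\frac1M-M\dot I\Big),\qquad
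\int_0^T\gamma\,ds\le R(y(0))+K\sqrt n .$$
This differential inequality also holds for almost every $s$ at which $F_s(z)=0$, since there
$\partial_sF_s=0\le\L F_s$.

On $[0,T]$, the function $F_s(z)$ is bounded and Lipschitz in $s$, uniformly in $z$. We may therefore
integrate against $\pi$. As $\pi(\L F_s)=0$, Gronwall's lemma gives
$\pi(F_T)\le\pi(F_0)e^{R(y(0))+K\sqrt n}$. Since $y(T)=0$, Stirling's formula gives
$\pi(F_T)\ge\pi(0)F_T(0)\ge c\,(1+m(T))^{-N/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, lower bound]
All quantities below are taken at $s=0$. Then $m$ is a constant, $c/n\le a_i\le K$, and
$|k-(z-x)|\le K$. Combine the upper bound already proved with
$$R(z)\ge\langle z,\theta\rangle=R(y)+\langle k-a,\theta\rangle .$$
Writing $r=|z-x|$, we obtain for $r\ge1$ and $F_0(z)>0$
$$\pi(z)F_0(z)\le e^{-R(y)+K\sqrt{1+|z|}}\prod_i\frac{(m\lambda_i)^{k_i}}{\Gamma(k_i+1)}
\le e^{-R(y)+K\sqrt n+Kr-cr\log r}.$$
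Let $L=K_2\sqrt n/\log n$. If the constant $K_2$ is large enough, the states with $r>L$ contribute less
than half of the lower bound in Lemma \ref{kernel}.

There are at most $(2L+1)^N$ other states. For each of them $F_0(z)\le(Kn)^N$, and
$\pi(z)\le(Kn)^L\pi(x)$ by \eqref{nb}. Hence $\pi(x)\ge e^{-R(y)-K\sqrt n}$. Lemma \ref{pot}(i) gives
$R(y)\le R(x)+K\log n$, which finishes the proof.
\end{proof}

\section{Optimality of the square root}\label{S4}

\subsection{A family of networks with three classes}

Take $\mu=(1,1,1)$ and $\lambda=(\frac12,\frac12,\kappa)$, where $\kappa\in(0,\frac1{20}]$ will be
chosen later. We write states as $(y,z)\in\Z_+^2\times\Z_+$ and the process as $X=(Y,Z)$. It starts from
$nx=(2n,n,n)$. In this section, $K$, $c$ and the constants in $O(\cdot)$ are absolute. The terms
$o(\cdot)$ and the meaning of ``$n$ large'' may depend on parameters fixed before $n$, but not otherwise
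on the capacity set.

Let $\xi(a)=(\cos a,\sin a)$, and let $\D=\{\zeta\in\R_+^2:\|\zeta\|\le1\}$. For $y\ne0$, define the
angle $a(y)\in[0,\pi/2]$ by $\xi(a(y))=\sqrt{y/|y|}$. This vector is the PF allocation on $\D$. Indeed,
for $\zeta\in\D$,
\begin{equation}\label{disc}
\big\langle y,\log\xi(a(y))-\log\zeta\big\rangle\ge|y|\big(1-\langle\xi(a(y)),\zeta\rangle\big)
\ge\tfrac12|y|\,\|\zeta-\xi(a(y))\|^2 .
\end{equation}

Let $\bar y$ solve $\bar y'=(\frac12,\frac12)-\xi(a(\bar y))$ with $\bar y(0)=(2,1)$, and put
$\bar a=a(\bar y)$. Then
$$|\bar y|'=1-\cos\bar a-\sin\bar a,\qquad
|\bar y|\,(\cos^2\bar a)'=-\cos(2\bar a)\Big(\frac12-\frac{\sin\bar a\cos\bar a}{\sin\bar a+\cos\bar a}\Big).$$
The last bracket is positive. So $\bar a$ increases and stays below $\pi/4$, and
$-0.415\le|\bar y|'\le-0.39$. The path reaches $0$ at a finite time $t_*>7$. On $[4,6]$ we have
$\bar a'\ge c$ and $0.51\le|\bar y|\le1.44$.

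Put $\A=[\bar a(4.5),\bar a(5.5)]$. Let $\F$ be the family of capacity sets $\C$ such that
$$\D\times[0,\tfrac12]\subset\C\subset\D\times[0,1],\qquad(\xi(a),1)\in\C\ \text{ for }a\notin\A .$$
They all satisfy \eqref{load} with $\delta=1/4$. For $k\ge1$, write $r_k(y)=\phi_3(y,k)$ and
$\omega^k(y)=\omega_3(y,k)\in[0,1]$. Comparing $\phi(y,k)$ with $(\xi(a(y)),\frac12)$ and using
\eqref{disc}, we get
\begin{equation}\label{near}
\tfrac12\le r_k(y)\le1,\qquad\|(\phi_1,\phi_2)(y,k)-\xi(a(y))\|\le\sqrt{2k/|y|}.
\end{equation}
If $a(y)\notin\A$, then $\phi(y,k)=(\xi(a(y)),1)$ and $\omega^k(y)=0$.

Since $r_k\ge\frac12$, we have $\L2^z\le-\frac15\,2^z+\frac14$. Hence
\begin{equation}\label{fast}
\E\,2^{Z_t}\le2^ne^{-t/5}+\tfrac54\le3\qquad\text{for }t\ge3.5\,n .
\end{equation}

Fix $t_1\in(6,t_*)$. Let $\Omega_n$ be the event that $|Y_{nt}/n-\bar y(t)|\le n^{-1/4}$ for all
$t\le t_1$, and that $Y$ jumps at most $3L+n^{3/4}$ times in every subinterval of $[0,nt_1]$ of length
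$L$. Then
$$\Pr(\Omega_n^c)=o(n^{-10}).$$
The condition on jumps holds with such probability because $Y$ jumps at rate less than $3$. For the
first condition, stop $Y$ when it fails. Up to time $4n$, the drift of $Y$ is exactly the vector field
defining $\bar y$. After time $4n$, \eqref{fast} and a Poisson tail bound give $Z\le\log^2n$ outside an
event of probability $o(n^{-10})$. By \eqref{near}, the error in the drift is then at most $n^{-1/3}$.
The martingale part of $Y$ is at most $n^{2/3}$ outside another such event. Gronwall's lemma concludes.

\subsection{Averaging the third class}

For frozen $y$, consider the birth and death chain with birth rate $\kappa$ and death rates $r_k(y)$.
Its stationary probability of being at least $k$ is
$$\Pi_k(y)=\frac{\sum_{l\ge k}W_l}{\sum_{l\ge0}W_l},\qquad
W_l=\prod_{j=1}^l\frac\kappa{r_j(y)}\le(2\kappa)^l .$$
Let $\Delta$ denote the increment at a jump, and define
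$$\Sigma=\sum_{4n<t\le6n}\ \sum_{k\ge1}\omega^k(Y_t)\,\Delta\Pi_k(Y_t).$$

Suppose that $y_1,y_2\ge cn$. Note that
$\omega^k(y)=\log r_k(y)-\int_{k-1}^k\log\phi_3(y,z)\,dz$. By Lemma \ref{pot}(ii), a unit step in $y$
changes $r_k$ and $\omega^k$ by at most $K/\sqrt n$. It therefore changes $W_l$ by at most
$Kl(2\kappa)^l/\sqrt n$. So, on $\Omega_n$, the contribution of one jump to $\Sigma$ satisfies
\begin{align}
\Big|\sum_k\omega^k\Delta\Pi_k\Big|&\le\frac K{\sqrt n}\sum_kk(2\kappa)^k\omega^k\le\frac K{\sqrt n},
\label{j1}\\
\sum_k\omega^k\Delta\Pi_k&=\kappa\,\omega^1\Delta(1/r_1)+O(\kappa^2/\sqrt n).\label{j2}
\end{align}
Both $|\Sigma|$ and $|A_{nt_1}|$ are always at most a constant times the number of jumps of $X$ before
$nt_1$. The event $\Omega_n^c$ therefore contributes $o(1)$ to their expectations.

\begin{lemma}\label{avg}
Uniformly in $\C\in\F$, we have $\log h(nx)\ge\E\Sigma-o(\sqrt n)$.
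\end{lemma}

\begin{proof}
\emph{First step.} Let $A'$ be the sum of the increments of $A$ at the jumps of $Z$ in $(4n,6n]$. On
$\Omega_n$, the other jumps of $Z$ before $nt_1$ contribute nothing to $A$. By Lemma \ref{pot}(iii),
the jumps of $Y$ contribute an amount that is bounded in $n$. Lemma \ref{rev}, Jensen's inequality and
Theorem \ref{T1} give
$$\log h(nx)\ge\E A_{nt_1}+\E\log h(X_{nt_1})\ge\E A'-K_\kappa\sqrt{n|\bar y(t_1)|}-o(\sqrt n),$$
where $K_\kappa$ depends only on $\kappa$. As $t_1$ can be taken arbitrarily close to $t_*$, we obtain
$\log h(nx)\ge\E A'-o(\sqrt n)$.

\emph{Second step.} The processes $Y$ and $Z$ never jump together. So the increment of
$\sum_k\omega^k(Y)(1_{\{Z\ge k\}}-\Pi_k(Y))$ over $(4n,6n]$ equals
$$A'-\Sigma+\sum_{4n<t\le6n}\sum_k\big(1_{\{Z_{t-}\ge k\}}-\Pi_k(Y_{t-})\big)\Delta\omega^k(Y_t).$$
By \eqref{fast}, this increment has bounded expectation. On $\Omega_n$, \eqref{near} gives
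$$\L\omega^k(X_t)=\chi_k(Y_t)/\sqrt n+O(\sqrt{Z_t}/n),$$
where $\chi_k$ is a function of $y$ alone, which we may take to be bounded by $K$ everywhere.
Compensating the jumps, we find that
\begin{equation}\label{cov}
\E\Sigma-\E A'=\frac1{\sqrt n}\int_{4n}^{6n}\sum_k
\E\big[(1_{\{Z_t\ge k\}}-\Pi_k(Y_t))\chi_k(Y_t)\big]\,dt+o(\sqrt n).
\end{equation}
The $k$th expectation is at most $K2^{-k}$ in absolute value. It remains to show that it tends to $0$
for each fixed $k$, uniformly in $t$ and $\C$.

\emph{Third step.} Fix $L$ and $z_0$, and condition on $X_{t-L}=(y,z)$ with $y_1,y_2\ge cn$ and
$z\le z_0$. The excluded states have probability at most $3\cdot2^{-z_0}+o(1)$. Let $Y'$ be the random
walk started at $y$ with birth rates $\frac12$ and death rates $\xi(a(y))$. Let $Z'$ be an independent
birth and death chain started at $z$, with rates $\kappa$ and $r_j(y)$.

Within any bounded number of jumps, the rates of $(Y',Z')$ and of $X$ differ by $o(1)$. The two
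processes can thus be coupled to agree for a time $L$ with probability $1-o(1)$. Also
$\Pi_k(Y'_L)-\Pi_k(y)\to0$ in probability. By independence, the conditional expectation is
$$\big(\Pr(Z'_L\ge k)-\Pi_k(y)\big)\,\E\chi_k(Y'_L)+o(1).$$
The first factor tends to $0$ as $L\to\infty$, uniformly in $y$, $\C$ and $z\le z_0$. Indeed, $Z'$ and a
stationary copy of it can both be dominated by one $M/M/1$ queue with rates $\kappa$ and $\frac12$, and
they have met by the time this queue empties. Let $n\to\infty$, then $L\to\infty$, and then
$z_0\to\infty$. The right-hand side of \eqref{cov} is thus $o(\sqrt n)$.
\end{proof}

\subsection{Construction of the capacity sets}

Fix smooth functions $\frac12\le g_1\le g_2\le1$ of period $1$, equal to $1$ near the integers, that
behave as follows over a period. First $g_1$ decreases to $\frac12$ while $g_2=1$. Then $g_2$ decreases
to $\frac12$ while $g_1=\frac12$. Finally they return to $1$ together, with $g_1=g_2$. Then
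\begin{equation}\label{area}
g:=\frac12\int_0^1(g_2-g_1)\,d(1/g_2)=\frac12\int_{1/2}^1\frac{u-1/2}{u^2}\,du>0 .
\end{equation}

Let $B$ be a large constant, and let $J=[a_0,a_0+|J|]\subset\A$ be an interval of positive length. For
$i=1,2$, put $\gamma_i(a)=g_i((a-a_0)\sqrt n/B)$ on the first $\lfloor|J|\sqrt n/B\rfloor$ periods
after $a_0$, and $\gamma_i(a)=1$ elsewhere. Let $\C(J,n)$ be the set of points
$(s\xi(a),u)\in\D\times[0,1]$ such that
\begin{equation}\label{cut}
s\big(n-\tfrac12\gamma_1(a)\big)+\tfrac12u\le n,\qquad
s\big(n-\tfrac12\gamma_1(a)-\tfrac92\gamma_2(a)\big)+5u\le n .
\end{equation}

The function $s\xi(a)\mapsto sf(a)$ is convex when $f+f''\ge0$. Both coefficients of $s$ in \eqref{cut}
satisfy $f\ge n-5$ and $|f''|\le Kn/B^2$. They therefore define convex functions when $B$ and $n$ are
large. These functions are multiples of the Euclidean norm near the axes, so by convexity they are
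nondecreasing in each coordinate. Thus $\C(J,n)$ is a capacity set.

At any angle where $\gamma_1(a)=1$, the set $\C(J,n)$ coincides with $\D\times[0,1]$. It contains
$(\xi(a),u)$ exactly when $0\le u\le\gamma_1(a)$. In particular $\C(J,n)\in\F$.

For any interval $J$ of angles, let $\Sigma(J)$ be the part of $\Sigma$ coming from the times $nt$ with
$\bar a(t)\in J$. On $\Omega_n$ and for $n$ large, at most $K|J|n$ jumps of $Y$ occur at these times. So
\eqref{j1} gives
\begin{equation}\label{crude}
|\Sigma(J)|\le K|J|\sqrt n .
\end{equation}

\begin{lemma}\label{gain}
There exist $B$, $\kappa$ and $c_0>0$ with the following property. Fix an interval $J\subset\A$ and a
neighbourhood of $J$. If $n$ is large and $\C\in\F$ coincides with $\C(J,n)$ at all angles in that
neighbourhood, then $\Sigma(J)\ge c_0|J|\sqrt n$ on $\Omega_n$.
\end{lemma}

\begin{proof}
\emph{First step: the allocation at $(y,1)$.} Let $y$ be a value of $Y$ that enters $\Sigma(J)$. Put
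$a=a(y)$ and $\sigma=|y|/n\in[\frac12,\frac32]$, and write $\phi(y,1)=(s\xi(a'),u)$. By \eqref{near},
$u\ge\frac12$ and $a'$ lies in the given neighbourhood. The largest $s\le1$ allowed by \eqref{cut}
satisfies
$$-n\log s=\beta(a',u)+O(1/n),\qquad
\beta(a',u)=\tfrac12(u-\gamma_1(a'))^++\tfrac92(u-\gamma_2(a'))^+ .$$
Let $Q(a')=\langle y,\log\xi(a)-\log\xi(a')\rangle$. By \eqref{disc}, $Q(a')\ge cn(a'-a)^2$. Up to an
error $O(1/n)$ in the value, the pair $(a',u)$ maximizes
$$-Q(a')+\log u-\sigma\beta(a',u).$$

As a function of $u\in[\frac12,1]$, this expression has slope at least $\frac14$ to the left of
$\gamma_2(a')$, and at most $-\frac12$ to the right. So $u=\gamma_2(a')+O(1/n)$. Now compare with the
pair $(a,\gamma_2(a))$. Since $|\gamma_i'|\le K\sqrt n/B$, we get
$$cn(a'-a)^2\le Q(a')\le K\sqrt n\,|a'-a|/B+K/n .$$
For $n\ge B^2$, it follows that $\sqrt n|a'-a|\le K/B$ and $Q(a')\le K/B^2$. By definition,
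$\omega^1(y)=Q(a')-|y|\log s$. Therefore
\begin{equation}\label{loop}
r_1(y)=\gamma_2(a)+O(B^{-2}),\qquad
\omega^1(y)=\tilde\omega(y)+O(B^{-2}),
\end{equation}
where $\tilde\omega(y)=\frac\sigma2(\gamma_2(a)-\gamma_1(a))$.

\emph{Second step: summing along the path.} All sums below run over the at most $K|J|n$ jumps that enter
$\Sigma(J)$. At each jump, each of $1/r_1$, $\tilde\omega$ and $\gamma_i(a(Y))$ changes by at most
$K/\sqrt n$. Use \eqref{loop} to replace $\omega^1$ by $\tilde\omega$. Then use it again, after a
summation by parts, to replace $r_1$ by $\gamma_2$. This gives
$$\sum\omega^1\Delta(1/r_1)=\sum\tilde\omega\,\Delta(1/\gamma_2)+O(B^{-2}|J|\sqrt n)+O(1).$$

Let $\Phi(a)=\frac12\int_{a_0}^a(\gamma_2-\gamma_1)\,d(1/\gamma_2)$. At each jump,
$\tilde\omega\,\Delta(1/\gamma_2)=\sigma\,\Delta\Phi(a(Y))+O(1/n)$. By \eqref{area}, on $\Omega_n$,
$$\Phi(a(Y_{nt}))=\frac{g\sqrt n}B\,(\bar a(t)-a_0)+o(\sqrt n),$$
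uniformly over the $t$ with $\bar a(t)\in J$. The factor $\sigma$ is at least $\frac12$ and has bounded
total variation along the path. Another summation by parts therefore gives
$$\sum\sigma\,\Delta\Phi\ge\frac{g|J|\sqrt n}{2B}-o(\sqrt n).$$
With \eqref{j2}, we obtain
$$\Sigma(J)\ge\kappa|J|\sqrt n\Big(\frac g{2B}-\frac K{B^2}-K\kappa\Big)-o(\sqrt n).$$
Choose $B$ large, and then $\kappa$ small, so that the bracket is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Recall that $\pi^{PF}/\pi^{mPF}\ge h$.

(a) Take $\C=\C(\A,n)$. On $\Omega_n$, only $O(n^{3/4})$ of the jumps that do not enter $\Sigma(\A)$
have $a(Y)\in\A$. By \eqref{j1}, $\Sigma=\Sigma(\A)+o(\sqrt n)$. Lemmas \ref{avg} and \ref{gain} then
give $\log h(nx)\ge c_0|\A|\sqrt n/2$ for $n$ large.

Now keep $n$ fixed, and let a sequence of polyhedral capacity sets in $[0,1]^3$ decrease to $\C$. The
corresponding functions $R$ and $\phi$ converge pointwise. The stationary measures are tight by Theorem
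\ref{T1}, and any limit of them solves the balance equations for $\C$. So $h(nx)$ converges, and the
bound holds for some polytope with a smaller constant.

(b) Let $a_*$ be the left endpoint of $\A$. For a small $\varepsilon\in(0,\frac14)$ and $j\ge1$, put
$$J_j=[a_*+\varepsilon^j,\,a_*+2\varepsilon^j]\subset\A,\qquad
J_j'=[a_*-\varepsilon^{j+1},\,a_*+3\varepsilon^{j+1}].$$
The interval $J_j'$ is disjoint from $J_j$ and is a neighbourhood of the closure of
$\bigcup_{i>j}J_i$. We take
$$\C=\bigcap_j\C(J_j,n_j)\in\F,$$
where the $n_j$ are chosen inductively. Suppose that $n_1,\dots,n_{j-1}$ are fixed, and let $n=n_j$ be
large. The estimates below hold on $\Omega_n$, whatever the later choices.

By Lemma \ref{gain} and \eqref{crude},
$$\Sigma(J_j)+\Sigma(J_j')\ge(c_0-K\varepsilon)\,\varepsilon^j\sqrt n
\ge\tfrac12c_0\varepsilon^j\sqrt n,$$
provided that $\varepsilon$ is small enough, independently of $j$.

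All but $O(n^{3/4})$ of the remaining jumps lead to points $y$ with $a(y)\notin\bigcup_{i\ge j}J_i$. We
claim that $\omega^k(y)=o(1)$ at these points, for each fixed $k$. Let $\C'$ be the fixed set
$(\D\times[0,1])\cap\bigcap_{i<j}\C(J_i,n_i)$, and let $\bar r(a)=\max\{u:(\xi(a),u)\in\C'\}$. The
function $\bar r$ is continuous. At $a=a(y)$ we have $(\xi(a),\bar r(a))\in\C$, so by convexity of $P$,
$$P(y,k)-P(y,k-1)\ge P(y,1)-P(y,0)\ge\log\bar r(a).$$
On the other hand $\phi(y,k)\in\C'$. By \eqref{near}, the compactness of $\C'$ and the continuity of
$\bar r$, we have $r_k(y)\le\bar r(a)+o(1)$, uniformly in $y$. This proves the claim.

By \eqref{j1} and dominated convergence, the remaining jumps contribute $o(\sqrt n)$ to $\Sigma$. Lemma
\ref{avg} now gives $\log h(n_jx)\ge\frac14c_0\varepsilon^j\sqrt{n_j}$ as soon as $n_j$ exceeds a
threshold that depends only on $j$ and $n_1,\dots,n_{j-1}$. It suffices to choose such an
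$n_j>n_{j-1}$ with $\epsilon_{n_j}\le\frac14c_0\varepsilon^j$.
\end{proof}

\section{A logarithmic estimate for continuous allocations}\label{S5}

In this section the constants may depend on $\C$.

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\hat A_t$ be the sum of the absolute values of the jumps of $A$ up to time $t$. For $p\ge1$, put
$$f(x)=V(x)^p\prod_i(1+x_i)^{-3}.$$
By Lemma \ref{pot}(iii), a jump from $x$ to $x+e_i$ multiplies $e^{\hat A}\prod_j(1+x_j)^{-3}$ by at
most
$$e^{1/(x_i+1)}\Big(\frac{x_i+1}{x_i+2}\Big)^3\le1-\frac1{4(1+x_i)} .$$
A jump from $x$ to $x-e_i$ multiplies it by at most $e^{4/x_i}\le1+2e^4/(1+x_i)$. Expanding $V^p$ to
second order and using \eqref{drift}, we obtain for $|x|$ large
$$\sum_{x'}q(x,x')\Big(e^{|\Delta A|}\frac{f(x')}{f(x)}-1\Big)
\le\sum_i\frac{2e^4\mu_i\phi_i(x)-\lambda_i/4+K_p/|x|}{1+x_i}-\frac{cp}{|x|}+\frac{K_p}{|x|^2},$$
where only $K_p$ depends on $p$.

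The function $\phi_i$ is homogeneous of degree $0$, continuous, and zero on $\{x_i=0\}$. So there is
$\varepsilon>0$ such that $2e^4\mu_i\phi_i(x)\le\lambda_i/8$ whenever $x_i\le\varepsilon|x|$. For $|x|$
large, these indices contribute negative terms to the sum. The other indices contribute at most
$K/(\varepsilon|x|)$. Choosing $p$ large, the whole expression is therefore negative outside a set
$\{|x|\le L\}$, for some integer $L\ge1$.

Let $S$ be the hitting time of this set. The process $e^{\hat A_t}f(X_t)$ stopped at $S$ is a
nonnegative supermartingale. Hence $\E_xe^{\hat A_S}\le K|x|^p$ for $|x|>L$. Since $h$ is bounded above
and away from zero on $\{|x|\le L\}$, Lemma \ref{rev} and Jensen's inequality give
$$c\,|x|^{-p}\le\frac c{\E_xe^{\hat A_S}}\le h(x)\le K\,\E_xe^{\hat A_S}\le K|x|^p .$$
This proves the bound. Example \ref{link} shows that its order is attained.
\end{proof}

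\section{Conclusion}

For Markovian networks with a load interior to a convex capacity set, $-\frac1n\log\pi^{PF}(nx)$
converges to $R(x)$ at the rate $n^{-1/2}$, and no faster rate holds for all such networks. If the
allocation is continuous up to the faces of the orthant, the optimal rate is $(\log n)/n$. The polytopes
in Theorem \ref{T2}(a) vary with $n$, and the set in Theorem \ref{T2}(b) is not a polytope. We do not
know whether the logarithmic estimate holds for every fixed polytope.

\end{document}
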